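# A Short Proof of the Convergence Rates of Projected Estimators in Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

We give a short proof of the consistency theorem of Yu, He, Kong and Zhang for the projected estimators of a large-dimensional matrix factor model. One exact identity eliminates the projected estimator before any moment is computed. What remains is a linear form and a quadratic form in the initial estimator. The argument treats averaged and row-wise errors together, covers any fixed numbers of factors, uses fewer assumptions, and removes one term from the rate. It also gives a necessary and sufficient condition on the initial estimator. This shows that the sufficient condition originally printed needs two amendments, and we give counterexamples to the unamended version. The principal-component initial estimators satisfy the amended condition, so the published rates and limiting distributions of the resulting projected loadings follow in full.

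**Keywords:** Matrix factor model; Projected estimation; Eigenvector perturbation; Row-wise convergence rate.

## 1 Introduction

The matrix factor model of Wang et al. (2019) describes a series of $p_1\times p_2$ observations by
$$
X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T. \tag{1.1}
$$
The loading matrices $R$ and $C$ are $p_1\times k_1$ and $p_2\times k_2$, the factor $F_t$ is $k_1\times k_2$, and $E_t$ is weakly correlated noise. Chen and Fan (2023) estimated the loadings by principal components. Yu et al. (2022), hereafter YHKZ, obtained faster rates by first projecting the data on an initial estimate of the other loading matrix. Their main result, Theorem 3.1, bounds the error of the projected estimator in terms of the accuracy of the initial one. All our references to YHKZ are to the arXiv version.

The result has been extended to tensors (Barigozzi et al., 2022), to change points (Zhang et al., 2026) and to weak loadings (Hou et al., 2026). He et al. (2021) gave the method a least-squares interpretation. Related projection algorithms were analysed by Han et al. (2020), using auto-covariances, and by Luo et al. (2020), using deterministic blockwise bounds. We know of no proof of the YHKZ theorem, under its moment conditions, that is substantially shorter than the original.

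The original proof expands the projected covariance matrix into four terms and controls them through four lemmas. The pure-noise term contains both the initial and the final estimator. It is therefore cut into four pieces, two of which are cut again. The row-wise bound is left to a second round of estimates in a later section.

Our proof has two lemmas and rests on three observations.

1. Projecting the eigenvector equation off the true loading space shows that the error has the same order as a residual which does not involve the final estimator.
2. That step works in a norm which measures the average row and one specified row together. The row-wise bound then needs no separate proof.
3. Each entry of the pure-noise part of the residual is a quadratic form in the initial estimator, and the matrix of this form involves no estimator. One mean bound and one variance bound for that matrix suffice.

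The first observation is the residual argument of Davis and Kahan (1970), used for vector factor models by Jiang et al. (2023), among others. Bai and Ng (2020) showed that a convenient rotation shortens factor-model proofs, and our least-squares rotation is one of theirs. Linearising eigenvectors row by row is familiar from Abbe et al. (2020). The assumptions, and the splitting of the initial estimator into target and error, come from YHKZ. Our contribution is the arrangement that removes the term-by-term analysis, together with the two-sided bound it gives.

The YHKZ theorem cannot be proved verbatim for arbitrary initial estimators, because in that generality it is false (Proposition 3.1). Its condition (b) omits a $k_2\times k_2$ matrix, and it controls only an average over rows although the conclusion also concerns single rows. We prove the theorem with these two points amended. Since our bound is two-sided, it also covers every other case in which the printed conclusion is true under condition (a).

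Section 2 defines the estimators, Section 3 states the results and Section 4 concludes. The proofs are in the Supplementary Material, whose Section A is the complete proof of the main theorem.

We use the following notation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_{\max}$ is the largest absolute entry. The $i$-th row of a matrix $U$ is $U_{i\cdot}$. The entries of $E_t$ are $e_{t,ij}$, and $e_{t,i\cdot}$ is its $i$-th row written as a column. For a matrix $U$ with $p$ rows, put
$$
\|U\|_{(0)}=p^{-1/2}\|U\|,\qquad \|U\|_{(i)}=p^{-1/2}\|U\|+\|U_{i\cdot}\|\quad(1\le i\le p). \tag{1.2}
$$
When the number of columns is fixed, $\|U\|_{(0)}^2$ and $p^{-1}\|U\|_F^2$ agree up to a constant factor. We write $x\lesssim y$ if $x\le O_p(1)\,y$ with probability tending to one, and $x\asymp y$ if also $y\lesssim x$. Limits are taken as $\min\{T,p_1,p_2\}\to\infty$ with $k_1,k_2$ fixed. The letter $c$ denotes a generic constant.

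## 2 Matrix factor model and projected estimators

### 2.1 Projected estimation

Given initial estimators $\hat R$ and $\hat C$ of the loadings in (1.1), set
$$
\tilde M_1=\frac1{Tp_1p_2^2}\sum_{t=1}^T X_t\hat C\hat C^\top X_t^\top,\qquad
\tilde M_2=\frac1{Tp_1^2p_2}\sum_{t=1}^T X_t^\top\hat R\hat R^\top X_t .
$$
The projected estimator $\tilde R$ is $\sqrt{p_1}$ times the matrix of the $k_1$ leading orthonormal eigenvectors of $\tilde M_1$. Likewise, $\tilde C$ is $\sqrt{p_2}$ times the matrix of the $k_2$ leading eigenvectors of $\tilde M_2$.

### 2.2 Initial projection matrices

The main theorem allows any initial estimators. The *principal-component initial estimators* are obtained by the same eigenvector construction from
$$
\hat M_1=\frac1{Tp_1p_2}\sum_{t=1}^T X_tX_t^\top,\qquad \hat M_2=\frac1{Tp_1p_2}\sum_{t=1}^T X_t^\top X_t .
$$

## 3 Theoretical Results

### 3.1 Technical assumptions

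We list the assumptions of YHKZ with their original labels. Each bound is uniform in the indices that are not summed. Each assumption is also imposed on the transposed model $X_t^\top=CF_t^\top R^\top+E_t^\top$, so results for $\tilde C$ follow from those for $\tilde R$.

**Assumption A. Mixing.** The factor and noise processes are $\alpha$-mixing, with $\sum_h\alpha(h)^{1-2/\gamma}<\infty$ for some $\gamma\ge2$.

**Assumption B. Factors.** We have $\mathbb EF_t=0$, $\mathbb E\|F_t\|^4\le c$, and
$$
T^{-1}\sum_tF_tF_t^\top\overset p\to\Sigma_1,\qquad T^{-1}\sum_tF_t^\top F_t\overset p\to\Sigma_2 .
$$
Each $\Sigma_a$ is positive definite, with spectral decomposition $\Gamma_a\Lambda_a\Gamma_a^\top$ and strictly decreasing eigenvalues.

**Assumption C. Loadings.** The matrices $R$ and $C$ are deterministic with bounded entries, $R^\top R/p_1\to I_{k_1}$ and $C^\top C/p_2\to I_{k_2}$.

**Assumption D. Noise.**

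- D.1: $\mathbb Ee_{t,ij}=0$ and $\mathbb Ee_{t,ij}^8\le c$.
- D.2(1): $\sum_{s,l,h}|\mathbb Ee_{t,ij}e_{s,lh}|\le c$.
- D.2(2): $\sum_{l,h}|\mathbb Ee_{t,lj}e_{t,ih}|\le c$.
- D.3(1): $\sum_{s,l,h_2}|\mathrm{Cov}(e_{t,ij}e_{t,ih_1},\,e_{s,lj}e_{s,lh_2})|\le c$.
- D.3(2): $\sum_{s,l_2,h_2}|\mathrm{Cov}(e_{t,ij}e_{t,l_1h_1},\,e_{s,ij}e_{s,l_2h_2})|\le c$ and $\sum_{s,l_2,h_2}|\mathrm{Cov}(e_{t,l_1j}e_{t,ih_1},\,e_{s,l_2j}e_{s,ih_2})|\le c$.

**Assumption E. Factors and noise.** Let $\bar\zeta_{ij}=\mathrm{Vec}(T^{-1/2}\sum_tF_te_{t,ij})$.

- E.1: $\mathbb E\|T^{-1/2}\sum_tF_t\,(v^\top E_tw)\|^2\le c$ for all deterministic unit vectors $v,w$.
- E.2(1): $\sum_l\|\mathbb E(\bar\zeta_{ij}\otimes\bar\zeta_{lj})\|_{\max}\le c$.
- E.2(2): $\sum_{l_2,h}\|\mathrm{Cov}(\bar\zeta_{ij}\otimes\bar\zeta_{l_1j},\,\bar\zeta_{ih}\otimes\bar\zeta_{l_2h})\|_{\max}\le c$.

YHKZ print E.2 with the absolute values outside the sums, but use it with them inside in their Lemma B.3. We have stated the form they use. Our main theorem needs neither E.2 nor D.3(1), and none of our upper bounds needs Assumption A.

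### 3.2 Asymptotics on projection estimators

For a possibly random $k_2\times k_2$ matrix $\hat H_2$, define
$$
\Delta=\hat C-C\hat H_2,\qquad K=\frac{C^\top\hat C}{p_2},\qquad B=\frac1{Tp_2}\sum_{t=1}^TE_t\Delta K^\top F_t^\top . \tag{3.1}
$$

**(Sufficient Condition)** For deterministic sequences $m_1,m_2\to0$:

- (a) $\hat H_2\hat H_2^\top\overset p\to I_{k_2}$ and $p_2^{-1}\|\Delta\|_F^2=O_p(m_1)$;
- (b) $p_1^{-1}\|B\|_F^2=O_p(m_2)$;
- (b$_i$) $\|B_{i\cdot}\|^2=O_p(m_2)$, required only for a conclusion about row $i$.

The transposed conditions on $\hat R$ have rates $w_1,w_2$ in place of $m_1,m_2$.

**Theorem 3.1** (Consistency of the projected estimators). *Let Assumptions B, C, D.1, D.2, D.3(2), E.1 and condition (a) hold. Put*
$$
\tilde H_1=(R^\top R)^{-1}R^\top\tilde R,\qquad \Pi=I-R(R^\top R)^{-1}R^\top,\qquad
\rho=\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac{m_1^2}{Tp_1}.
$$
*Then $\tilde H_1^\top\tilde H_1\overset p\to I_{k_1}$ and, for each $i=0,1,\dots,p_1$,*
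$$
\|\tilde R-R\tilde H_1\|_{(i)}^2+\rho\ \asymp\ \|\Pi B\|_{(i)}^2+\rho . \tag{3.2}
$$
*No other matrix in place of $\tilde H_1$ reduces the left side by more than a constant factor. In particular, with $\tilde w_1=\rho+m_2$,*
$$
\begin{aligned}
p_1^{-1}\|\tilde R-R\tilde H_1\|_F^2&=O_p(\tilde w_1)&&\text{under (b)},\\
\|\tilde R_{i\cdot}-R_{i\cdot}\tilde H_1\|^2&=O_p(\tilde w_1)&&\text{under (b) and (b}_i).
\end{aligned} \tag{3.3}
$$
*Under the transposed conditions, the same statements hold for $\tilde C$ with*
$$
\tilde m_1=\frac1{Tp_1}+\frac1{p_1^2p_2^2}+\frac{w_1^2}{Tp_2}+w_2 .
$$

The rate in YHKZ is $\tilde w_1+m_1^2/p_1^2$, so the last term there is unnecessary. Their normalisation $\tilde H_1^\top\tilde H_1/p_1\overset p\to I$ is a misprint for the one above, as their proof shows. Section 3.4 compares the conditions.

**Corollary 3.1.** *Under Assumptions B to E, with the principal-component initial estimators, the averaged bound and every row-wise bound in Theorem 3.1 hold with*
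$$
\tilde w_1=\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1^2},\qquad
\tilde m_1=\frac1{Tp_1}+\frac1{p_1^2p_2^2}+\frac1{T^2p_2^2}.
$$

The same argument recovers the limiting distributions in Theorem 3.2 of YHKZ.

**Assumption F.** For the row $i$ considered, $(Tp_2)^{-1/2}\sum_tF_tC^\top e_{t,i\cdot}\overset d\to\mathcal N(0,V_{1i})$.

**Theorem 3.2** (Asymptotic normality). *Let Assumptions B to F hold and use the principal-component initial estimators. Choose the column signs of $\tilde R$ so that $\Gamma_1^\top\tilde H_1$ has a nonnegative diagonal. If $Tp_2=o(\min\{T^2p_1^2,p_1^2p_2^2\})$, then*
$$
\sqrt{Tp_2}\,(\tilde R_{i\cdot}-R_{i\cdot}\tilde H_1)^\top\overset d\to\mathcal N\big(0,\Lambda_1^{-1}\Gamma_1^\top V_{1i}\Gamma_1\Lambda_1^{-1}\big).
$$
*If $Tp_2\gtrsim\min\{T^2p_1^2,p_1^2p_2^2\}$, then $\tilde R_{i\cdot}-R_{i\cdot}\tilde H_1=O_p\{(Tp_1)^{-1}+(p_1p_2)^{-1}\}$. The transposed statements hold for $\tilde C$.*

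### 3.3 Theorem on initial estimators

Corollary 3.1 follows from the next result, a row-wise version of Theorem 3.3 of YHKZ.

**Theorem 3.3.** *Under Assumptions B to E, the principal-component initial estimator $\hat C$ satisfies (a), (b) and every (b$_i$), with $\hat H_2=(C^\top C)^{-1}C^\top\hat C$ and*
$$
m_1=\frac1{p_2^2}+\frac1{Tp_1},\qquad m_2=\frac1{Tp_2^2}+\frac1{T^2p_1^2}. \tag{3.4}
$$

### 3.4 The form of the sufficient condition

Condition (a) is that of YHKZ. In place of (b) and (b$_i$) they assume
$$
p_1^{-1}\|B^\circ\|_F^2=O_p(m_2),\qquad B^\circ=\frac1{Tp_2}\sum_{t=1}^TE_t\Delta F_t^\top . \tag{3.5}
$$

Their proof applies (3.5) after reducing to $k_1=k_2=1$. Whenever $k_2=1$, the matrix $K$ is a scalar with $|K|\overset p\to1$, so (3.5) is equivalent to (b). For general $k_2$, (b) follows if (3.5) is imposed on each column of $\Delta$ and each entry of $F_t$ separately. Their row-wise argument concerns only the principal-component initial estimators, which Corollary 3.1 covers.

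Condition (a) alone always gives $\|B\|_{(i)}^2\lesssim m_1/T$; see (A.5). Thus the printed conclusions also hold, for all $k_1,k_2$ and without (3.5), whenever $m_1=O(1/p_2)$. In general, however, both amendments are needed.

**Proposition 3.1.** *There are models satisfying Assumptions A to E, and initial estimators satisfying (a), (3.5) and their transposes, with the following properties. Write $w=\tilde w_1+m_1^2/p_1^2$ for the rate in YHKZ.*

1. *In one model, with $k_1=k_2=1$, no $H$ makes both $p_1^{-1}\|\tilde R-RH\|_F^2$ and $\|\tilde R_{1\cdot}-R_{1\cdot}H\|^2$ of order $O_p(w)$.*
2. *In another, with $k_1=1$ and $k_2=2$, no $H$ makes $p_1^{-1}\|\tilde R-RH\|_F^2=O_p(w)$.*

## 4 Conclusions and discussions

The consistency theorem for projected estimators follows from one perturbation identity and the first two moments of one noise matrix. Up to the rate $\rho$, the initial estimator affects the error only through $\Pi B$. The row-wise bounds apply to each deterministic row, as in YHKZ, and we make no claim about the maximum over rows. We have not determined whether the term $m_1^2/(Tp_1)$ can be improved under these moment conditions.

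---

# Supplementary Material

Section A proves Theorem 3.1 and does not depend on the later sections. Sections B, C and D prove Theorem 3.3 with Corollary 3.1, Theorem 3.2 and Proposition 3.1, respectively.

Write $p=p_1$ and $q=p_2$. The symbols $\zeta$ and $\zeta'$ stand for any of the $k_1k_2$ matrices $T^{-1/2}\sum_tf_tE_t$, where $f_t$ is a fixed entry of $F_t$. By E.1, $\mathbb E(v^\top\zeta w)^2\le c\|v\|^2\|w\|^2$ for deterministic $v,w$.

We use Weyl's inequality, $|\sigma_j(U+Q)-\sigma_j(U)|\le\|Q\|$ for singular values, and three elementary facts.

**(F1)** We have $\|UQ\|_{(i)}\le\|U\|_{(i)}\|Q\|$ and $\|\Pi U\|_{(i)}\le c\|U\|_{(i)}$. The second bound holds because $\|\Pi\|\le1$ and the $i$-th row of $U-\Pi U$ is $R_{i\cdot}(R^\top R)^{-1}R^\top U$, whose norm is at most $cp^{-1/2}\|U\|$. The same is true with $C$ in place of $R$.

**(F2)** Suppose $\|U_{l\cdot}\|\le\theta\xi_l$ for every row $l$, with a common random factor $\theta$ and $\max_l\mathbb E\xi_l^2\le a^2$. Then $\|U\|_{(i)}\lesssim\theta a$. This is Markov's inequality applied to $\xi_i^2$ and to the average of the $\xi_l^2$. No independence is needed, and several such bounds may be added.

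**(F3)** A matrix whose absolute row and column sums are at most $c$ has spectral norm at most $c$ (Schur's test). Hence $\max_u\sum_v|\mathrm{Cov}(x_u,x_v)|\le c$ implies $\mathrm{Var}(\sum_ua_ux_u)\le c\sum_ua_u^2$ for deterministic $a_u$.

## A Proof of Theorem 3.1: consistency of the projected estimators

*Proof.* We have $\tilde M_1=YY^\top/p$, where
$$
Y=RG+N,\qquad G=\frac1{\sqrt T}(F_1K,\dots,F_TK),\qquad N=\frac1{q\sqrt T}(E_1\hat C,\dots,E_T\hat C).
$$
By (a), $K=\hat H_2+o_p(1)$. So $KK^\top\overset p\to I$ and $GG^\top\overset p\to\Sigma_1$. For every row $l$,
$$
\|N_{l\cdot}\|\le\|\hat H_2\|\Big(\frac1{Tq^2}\sum_t\|C^\top e_{t,l\cdot}\|^2\Big)^{1/2}+\frac{\|\Delta\|}{\sqrt q}\Big(\frac1{Tq}\sum_t\|e_{t,l\cdot}\|^2\Big)^{1/2}.
$$
By D.2(1) and (F3), the two expressions in parentheses have means at most $c/q$ and $c$. Then (F2) gives $\|N\|_{(i)}\lesssim q^{-1/2}+m_1^{1/2}\to0$.

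Lemma A.1 below now yields $\tilde H_1^\top\tilde H_1\overset p\to I$ and
$$
\|\tilde R-R\tilde H_1\|_{(i)}\asymp\|\Pi Z\|_{(i)},\qquad Z=NY^\top R/p . \tag{A.1}
$$
Since $\hat C=C\hat H_2+\Delta$, we have $NG^\top=A+B$, and so
$$
Z=(A+B)\frac{R^\top R}p+\frac{NN^\top R}p,\qquad A=\frac1{Tq}\sum_tE_tC\hat H_2K^\top F_t^\top . \tag{A.2}
$$
Each column of $A$ is a linear combination of the vectors $\zeta v/(q\sqrt T)$, where $v$ is a column of $C$. The coefficients are entries of $\hat H_2K^\top=O_p(1)$. Hence E.1 and (F2) give $\|A\|_{(i)}^2\lesssim1/(Tq)$. Lemma A.2 below gives $\|NN^\top R/p\|_{(i)}^2\lesssim\rho$. By (F1),
$$
\big\|\Pi Z-\Pi B\,(R^\top R/p)\big\|_{(i)}^2\lesssim\rho .
$$
As $R^\top R/p\to I$, this and (A.1) prove (3.2).

The bounds (3.3) follow from $\|\Pi B\|_{(i)}\le c\|B\|_{(i)}$. Finally, $\tilde R-R\tilde H_1=\Pi(\tilde R-RH)$ for every $H$, so (F1) shows that $\tilde H_1$ is optimal up to a constant. ∎

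The first lemma is stated for either loading matrix, since Section B uses it for $C$.

**Lemma A.1.** *Let $L$ be $R$ or $C$, of size $d\times k$, and put $\Pi_L=I-L(L^\top L)^{-1}L^\top$. Let $Y=LG+N$, where $GG^\top\overset p\to\Sigma$, the matrix $\Sigma$ is positive definite, and $\|N\|_{(i)}=o_p(1)$.*

*Let $\Lambda$ be the diagonal matrix of the $k$ leading eigenvalues of $YY^\top/d$, and let $\tilde L/\sqrt d$ contain corresponding orthonormal eigenvectors. Put*
$$
H=(L^\top L)^{-1}L^\top\tilde L,\qquad D=\tilde L-LH,\qquad Z=NY^\top L/d .
$$
*Then the diagonal of $\Lambda$ converges in probability to the eigenvalues of $\Sigma$, $H^\top H\overset p\to I$, and $\|D\|_{(i)}\asymp\|\Pi_LZ\|_{(i)}$.*

*Proof.* The $k$ leading squared singular values of $LG/\sqrt d$ converge in probability to the eigenvalues of $\Sigma$, and $\|N\|/\sqrt d=o_p(1)$. Weyl's inequality gives the claim about $\Lambda$, and also $\|Y\|\lesssim\sqrt d$.

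Multiply $\tilde L\Lambda=YY^\top\tilde L/d$ on the left by $\Pi_L$. Since $\Pi_L\tilde L=D$ and $\Pi_LY=\Pi_LN$,
$$
D\Lambda=\Pi_LNY^\top\tilde L/d=\Pi_LZH+\Pi_LNY^\top D/d . \tag{A.3}
$$
The first equality gives $\|D\|_{(0)}\lesssim\|N\|_{(0)}=o_p(1)$. The identity $I=H^\top(L^\top L/d)H+D^\top D/d$ then gives $H^\top H\overset p\to I$. The second equality and (F1) give
$$
\|D\Lambda-\Pi_LZH\|_{(i)}\le c\,\|N\|_{(i)}\frac{\|Y\|}{\sqrt d}\frac{\|D\|}{\sqrt d}\le o_p(1)\,\|D\|_{(i)} . \tag{A.4}
$$
The last claim follows because $\Lambda$, $H$ and their inverses are $O_p(1)$. ∎

**Lemma A.2.** *In the proof of Theorem 3.1,*
$$
\|NN^\top R/p\|_{(i)}\lesssim\frac1{pq}+\frac1{\sqrt{Tpq}}+\frac{m_1}{\sqrt{Tp}} .
$$

*Proof.* Fix a column $r$ of $R$. The $l$-th entry of $NN^\top r/p$ is $q^{-2}\,\mathrm{tr}(\hat C^\top S_l\hat C)$, where $S_l$ is the $q\times q$ matrix with entries
$$
(S_l)_{jh}=\frac1{Tp}\sum_{t,u}r_u\,e_{t,lj}\,e_{t,uh}.
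$$
The absolute row sums of $\mathbb ES_l$ are at most $c/p$ by D.2(1). Its absolute column sums are at most $c/p$ by D.2(2). Thus $\|\mathbb ES_l\|\le c/p$.

Let $\bar S_l=S_l-\mathbb ES_l$. For a deterministic vector $a$, every coordinate of $\bar S_la$ and of $\bar S_l^\top a$ has variance at most
$$
\frac{c\,T\|r\|^2\|a\|^2}{(Tp)^2}\le\frac{c\|a\|^2}{Tp}.
$$
This is (F3), applied with the first and the second inequality of D.3(2), respectively. Let $a$ run over the columns of $C$ and of $I_q$. It follows that
$$
\xi_l=\|\bar S_lC\|_F+\|C^\top\bar S_l\|_F+\|\bar S_l\|_F\qquad\text{satisfies}\qquad\mathbb E\xi_l^2\le\frac{cq^2}{Tp}.
$$
Since $\hat C^\top\bar S_l\hat C=\hat C^\top(\bar S_lC)\hat H_2+\hat H_2^\top(C^\top\bar S_l)\Delta+\Delta^\top\bar S_l\Delta$, we obtain
$$
|\mathrm{tr}(\hat C^\top S_l\hat C)|\le\frac cp\|\hat C\|_F^2+\Big\{\|\hat H_2\|\big(\|\hat C\|_F+\|\Delta\|_F\big)+\|\Delta\|_F^2\Big\}\xi_l .
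$$
By (a), $\|\hat C\|_F^2\lesssim q$. The factor in braces is $O_p(\sqrt q+qm_1)$ and is the same for all $l$. Divide by $q^2$ and apply (F2). ∎

This completes the proof of Theorem 3.1.

**Remark A.1.** The columns of $B$ are linear combinations, with $O_p(1)$ coefficients, of the columns of the matrices $\zeta\Delta/(q\sqrt T)$. By E.1 and (F2), $\|\zeta\|_{(i)}\lesssim\sqrt q$. So for any random matrix $U$ with $q$ rows,
$$
\frac{\|\zeta U\|_{(i)}}{q\sqrt T}\lesssim\frac{\|U\|_{(0)}}{\sqrt T},\qquad\text{and in particular}\qquad\|B\|_{(i)}^2\lesssim\frac{m_1}T . \tag{A.5}
$$

## B Proof of Theorem 3.3: the sufficient condition for the initial estimator

*Proof.* Let $m_1,m_2$ be as in (3.4). In this section we write $\hat M_2=YY^\top/q$, where
$$
Y=CG+N,\qquad G=\frac{(F_1^\top R^\top,\dots,F_T^\top R^\top)}{\sqrt{Tp}},\qquad N=\frac{(E_1^\top,\dots,E_T^\top)}{\sqrt{Tp}} .
$$
Then $GG^\top\overset p\to\Sigma_2$. Put
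$$
J=NG^\top=\frac1{Tp}\sum_tE_t^\top RF_t,\qquad W=NN^\top=\frac1{Tp}\sum_tE_t^\top E_t .
$$
Each column of $J$ is a sum of $k_1$ vectors $\zeta'^\top r/(p\sqrt T)$, where $r$ is a column of $R$. Applying E.1 to the entries of $J$ and of $C^\top J$ gives
$$
\|J\|_{(0)}\lesssim(Tp)^{-1/2},\qquad\|J-\Pi_CJ\|_{(0)}\lesssim(Tpq)^{-1/2}. \tag{B.1}
$$
By D.2(1) and (F3), $\|\mathbb EW\|\le c$. By D.3(1) and (F3), each coordinate of $(W-\mathbb EW)a$ has variance at most $c\|a\|^2/(Tp)$. Letting $a$ run over the columns of $I_q$ and of $C$, we get
$$
\|W\|/q\lesssim m_1^{1/2},\qquad\|WC/q\|_{(0)}\lesssim q^{-1}+(Tpq)^{-1/2}. \tag{B.2}
$$

*Condition (a).* Since $\|N\|_{(0)}^2=\|W\|/q=o_p(1)$, Lemma A.1 applies with $i=0$ and $Z=J(C^\top C/q)+WC/q$. It shows that $\hat H_2$ is asymptotically orthogonal and that $\|\Delta\|_{(0)}^2\lesssim m_1$.

*Conditions (b) and (b$_i$).* The first equality in (A.3) reads
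$$
\Delta\Lambda=JK+\Xi,\qquad\Xi=-(J-\Pi_CJ)K+\Pi_C(WC\hat H_2+W\Delta)/q .
$$
By (B.1), (B.2) and (a),
$$
\|\Xi\|_{(0)}\lesssim(Tpq)^{-1/2}+q^{-1}+m_1\lesssim q^{-1}+(Tp)^{-1}.
$$
By Remark A.1, it suffices to bound $\zeta\Xi/(q\sqrt T)$ and $\zeta J/(q\sqrt T)$ in the norm $\|\cdot\|_{(i)}$. The first is $O_p(m_2^{1/2})$ by (A.5).

For the second we use the calculation in Lemma B.3 of YHKZ, one row at a time. Each entry in row $l$ is a sum of $k_1$ terms
$$
\frac1{Tpq}\sum_{j,u}r_u\,\zeta_{lj}\,\zeta'_{uj}.
$$
The double sum has mean $O(q)$ by E.2(1), and variance $O(pq)$ by E.2(2) and (F3). Each term therefore has second moment at most $c(q^2+pq)/(Tpq)^2\le cm_2$. By (F2), $\|B\|_{(i)}^2\lesssim m_2$ for every $i$. ∎

Corollary 3.1 follows by inserting (3.4) into Theorem 3.1, since $m_1^2/(Tp)\le2/(Tpq^4)+2/(Tp)^3$.

## C Proof of Theorem 3.2: asymptotic distribution of the projected estimator

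*Proof.* The second case follows from Corollary 3.1. For the first, return to the notation of Section A and put $D=\tilde R-R\tilde H_1$ and $\epsilon=(Tq)^{-1/2}$.

Under the growth condition, Corollary 3.1 gives $\|D\|_{(i)}\lesssim\epsilon$. Theorem 3.3 and Lemma A.2 show that $\|B\|_{(i)}$ and $\|NN^\top R/p\|_{(i)}$ are $o_p(\epsilon)$. By E.1, $\|R^\top A\|\lesssim\epsilon\sqrt p$, so the $i$-th row of $A-\Pi A$ is $O_p(\epsilon/\sqrt p)$. Since $\hat H_2K^\top\overset p\to I$, (A.2) and (A.4) give
$$
\sqrt{Tq}\,D_{i\cdot}^\top=\Lambda_1^{-1}\tilde H_1^\top\frac1{\sqrt{Tq}}\sum_tF_tC^\top e_{t,i\cdot}+o_p(1).
$$

We identify the limit of $\tilde H_1$ as in Bai (2003) and YHKZ. Multiply the eigenvector equation by $(R^\top R)^{-1}R^\top$ and use $\|\tilde M_1-R\Sigma_1R^\top/p\|=o_p(1)$. This gives $\tilde H_1\Lambda_1=\Sigma_1\tilde H_1+o_p(1)$, so $\Gamma_1^\top\tilde H_1$ commutes with $\Lambda_1$ up to $o_p(1)$.

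The eigenvalues are distinct, so the off-diagonal entries of $\Gamma_1^\top\tilde H_1$ are $o_p(1)$. Asymptotic orthogonality and the sign convention then give $\tilde H_1\overset p\to\Gamma_1$. Assumption F and Slutsky's theorem finish the proof. ∎

## D Proof of Proposition 3.1: two counterexamples

*Proof.* Let $n$ be even, $T=p=n$ and $q=n^2$. Let all $s_t$ and $e_{t,lj}$ be independent symmetric signs. Take $R$ to be the vector of ones and $\hat R=R$, so that the conditions on $\hat R$ hold trivially. Let $v_1\in\mathbb R^q$ be the vector of ones and $v_2$ the vector of alternating signs.

- **Design 1.** Take $C=v_1$, $F_t=3s_t$, $\hat C=v_1+\delta$ and $\hat H_2=1$.
- **Design 2.** Take $C=(v_1,v_2)$, with $F_t=(3s_t,0)$ for odd $t$ and $F_t=(0,6s_t)$ for even $t$. Take $\hat C=(v_2,v_1+\delta)$, and let $\hat H_2$ be the matrix that swaps the two columns.

To define $\delta$, let $\zeta^{(a)}=T^{-1/2}\sum_tf_{t,a}E_t$, where $f_{t,a}$ is the $a$-th entry of $F_t$, and put $\delta=n^{-1/4}(\zeta^{(1)}_{1\cdot})^\top$. The entries of the signal are multiples of $3$, so $E_t$ and $F_t$ can be read from $X_t$. Hence $\hat C$ is a function of the data.

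*The assumptions hold.* Assumptions A, B, C and D.1 are immediate. The products $s_te_{t,lj}$ are independent signs, and different entries of the matrices $\zeta^{(a)}$ use disjoint sets of them. These entries are therefore independent and centred, with bounded fourth moments. Those of $\zeta^{(1)}$ have a constant variance $\sigma^2>0$. Independence gives D.2, E.1 and E.2(1).

For independent centred variables, $\mathrm{Cov}(x_ux_v,x_{u'}x_{v'})=0$ unless the two unordered pairs of indices coincide. Each sum in D.3 and E.2(2) thus has a bounded number of nonzero terms, and these assumptions hold too. Condition (a) holds with $m_1=n^{-1/2}$, so $\rho$ and $m_1^2/p^2$ are both of order $n^{-3}$.

*The printed rate.* Put $y^{(a)}=\zeta^{(a)}\delta/(q\sqrt T)$, so that
$$
y_l^{(a)}=\frac{n^{-3/4}}q\sum_j\zeta^{(a)}_{lj}\zeta^{(1)}_{1j}.
$$
Then $y_1^{(1)}=n^{-3/4}\{\sigma^2+o_p(1)\}$, and every other $y_l^{(a)}$ has second moment $O(n^{-7/2})$.

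In Design 1, $B^\circ=y^{(1)}$, so (3.5) holds with $m_2=n^{-5/2}$, and $w\asymp n^{-5/2}$. In Design 2, $\Delta=(0,\delta)$ and $B^\circ=y^{(2)}$, so (3.5) holds with $m_2=n^{-7/2}$, and $w\asymp n^{-3}$.

*The actual error.* In Design 1, $B=Ky^{(1)}$ with $K\overset p\to1$. In Design 2, $B=K_{12}y^{(1)}+K_{22}y^{(2)}$ with $K_{12}\overset p\to1$ and $K_{22}\overset p\to0$. The projection $\Pi$ subtracts the average entry of $B$, which is $O_p(n^{-5/4})$. In both designs, therefore,
$$
(\Pi B)_1=n^{-3/4}\{\sigma^2+o_p(1)\}.
$$
Since $\rho\asymp n^{-3}$, the lower bound in Theorem 3.1 gives
$$
\inf_H\|\tilde R-RH\|_{(1)}^2\gtrsim n^{-3/2},\qquad\inf_H\|\tilde R-RH\|_{(0)}^2\gtrsim n^{-5/2}.
$$
The first bound is of larger order than $w$ in Design 1, and the second is of larger order than $w$ in Design 2. ∎
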